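# An RKHS for Multi-View Learning with Non-Quadratic Co-Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-regularization fits one predictor in each of several Reproducing Kernel Hilbert Spaces (RKHSs) and penalizes their disagreement on unlabeled data. For a sum-of-squares penalty, (Sindhwani & Rosenberg, 2008) reduce this problem to supervised learning with one explicit kernel. Later extensions keep the penalty quadratic. In this paper, we extend the reduction to disagreement measured by any seminorm. With $\ell$ labeled examples and the $p$-norm, $1\le p\le\infty$, we construct a reweighted co-regularization kernel without looking at the labels. For all labels and all nonnegative losses, supervised learning with this kernel solves the co-regularization problem within a factor $\ell^{|1-2/p|}$, up to an arbitrarily small slack when $p<2$. For a general seminorm the factor is $\ell$. These factors do not depend on the amount of unlabeled data, the number of views or the kernels, and $p=2$ gives the original theorem. No label-independent kernel improves them by more than a constant. We also determine how accurately a kernel can measure the Rademacher complexity of the co-regularized class. For graph transduction, we show that one reweighted Laplacian approximates $p$-Laplacian interpolation within a polylogarithmic factor for all labels.

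## 1. Introduction

A semi-supervised learner has many inputs and few labels. If several hypothesis spaces each contain a good predictor, the unlabeled inputs can be used to discard combinations of predictors that conflict. Which combinations are discarded depends on how conflict is measured. The 1-norm tolerates a few examples on which one view is corrupted, whereas the maximum norm demands agreement on every example.

Let $\mathcal H^1,\dots,\mathcal H^m$ be RKHSs on $\mathcal X$ with kernels $k^1,\dots,k^m$. We are given labeled examples $\{(x_i,y_i)\}_{i\in L}$, with $|L|=\ell$, and unlabeled examples $\{x_i\}_{i\in U}$. For $\mathbf f=(f^1,\dots,f^m)$, let $D\mathbf f\in\mathbb R^N$ be any fixed list of linear combinations of the values $f^v(x_i)$. The basic case is the *two-view problem*, where $m=2$ and $(D\mathbf f)_i=f^1(x_i)-f^2(x_i)$ for $i\in U$. We study

$$\min_{\mathbf f}\ \sum_{v=1}^m\gamma_v\|f^v\|_{\mathcal H^v}^2+\mu\,\rho(D\mathbf f)^2+\sum_{i\in L}V(y_i,f(x_i)),\qquad f=\sum_v f^v. \tag{1}$$

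Here $\gamma_v,\mu>0$, the function $\rho$ is a seminorm on $\mathbb R^N$, and $V\ge0$ is a loss, into which any averaging of the views is absorbed.

For two views and $\rho=\|\cdot\|_2$, Theorem 2.2 of (Sindhwani & Rosenberg, 2008) turns Eqn. 1 into supervised learning in a single RKHS. The reduction was extended to many views and all positive semidefinite quadratic penalties in (Rosenberg et al., 2009). Quadratic penalties have also been treated for vector-valued outputs (Minh et al., 2016), for input-dependent output spaces (Gheondea & Tilki, 2024), and in complexity analysis (Rosenberg & Bartlett, 2007; Maillard & Vayatis, 2009). Non-quadratic penalties appear in (Farquhar et al., 2005) and (Sun & Shawe-Taylor, 2010). The latter paper writes its penalty in terms of weighted squares, but optimizes the weights together with the predictor, so they depend on the labels.

Our main result, Theorem 2.2, gives a label-independent kernel for every $\rho$. Some loss is unavoidable outside the quadratic case, and Theorem 2.5 shows that our kernel has the least possible worst-case distortion, including the constant. Section 3 gives two-sided complexity bounds, and Section 4 treats graph penalties.

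Our methods come from the geometry of normed spaces. Extremizing a determinant is the device of (John, 1948), (Kiefer & Wolfowitz, 1960) and (Lewis, 1978). The exponent $|1/2-1/p|$ is classical for Euclidean distances and projection constants (see Tomczak-Jaegermann, 1989). Lewis's reweighting, applied to the range of $D$, gives the factor $(\operatorname{rank}D)^{|1-2/p|}$, and this rank is typically at least $|U|$. We replace it by $\ell$. To do so, we find one reweighting of the disagreement terms that leaves the RKHS norms unchanged and controls both the labeled values and their extension to $\mathcal X$. We know of no earlier reduction of this kind.

## 2. An RKHS for Non-Quadratic Co-Regularization

Give $\mathcal F=\mathcal H^1\times\dots\times\mathcal H^m$ the Hilbert norm $\|\mathbf f\|^2=\sum_v\gamma_v\|f^v\|^2_{\mathcal H^v}$. On the sum space $\tilde{\mathcal H}=\mathcal H^1+\dots+\mathcal H^m$, define the norm

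$$\|f\|_\rho^2=\min_{\mathbf f:\ \sum_v f^v=f}\ \|\mathbf f\|^2+\mu\,\rho(D\mathbf f)^2. \tag{2}$$

Eqn. 1 then asks us to minimize

$$J(f)=\|f\|_\rho^2+\sum_{i\in L}V(y_i,f(x_i)).$$

In general $\|\cdot\|_\rho$ does not come from an inner product. We therefore specify what it means for a kernel to stand in for it. For a kernel $k$, write $\|\cdot\|_k$ for its RKHS norm, and let $\mathcal S_k=\operatorname{span}\{k(x_i,\cdot):i\in L\}$.

**Definition 2.1 (Reduction).** *A kernel $k$ on $\mathcal X$ is a $\kappa$-reduction if there are $\kappa_1,\kappa_2\ge1$ with $\kappa_1\kappa_2\le\kappa$ such that:*

*(i) every $f\in\tilde{\mathcal H}$ agrees on the labeled inputs with some $g\in\mathcal S_k$ satisfying $\|g\|_k^2\le\kappa_1\|f\|_\rho^2$;*

*(ii) every $g\in\mathcal S_k$ lies in $\tilde{\mathcal H}$ and satisfies $\|g\|_\rho^2\le\kappa_2\|g\|_k^2$.*

The definition involves neither the labels nor the loss.

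### 2.1. Reweighted Co-Regularization Kernels

Let $a_x=(\gamma_v^{-1}k^v(x,\cdot))_v\in\mathcal F$, so that $f(x)=\langle\mathbf f,a_x\rangle$. Put

$$s(x,z)=\sum_v\gamma_v^{-1}k^v(x,z),\qquad \mathbf d_x=Da_x,\qquad S=DD^*.$$

In the two-view problem, $\mathbf d_x$ has entries $\gamma_1^{-1}k^1(x,x_i)-\gamma_2^{-1}k^2(x,x_i)$, and $S$ is the Gram matrix of $s$ on the unlabeled data. For a positive semidefinite $N\times N$ matrix $W$, define

$$\tilde k_W(x,z)=s(x,z)-\mu\,\mathbf d_x^TH_W\mathbf d_z,\qquad H_W=W(I+\mu SW)^{-1}. \tag{3}$$

This is the known kernel of the quadratic penalty $v^TWv$ (Rosenberg et al., 2009), and we write $\|\cdot\|_W$ for its norm. The following theorem shows that these kernels serve for every seminorm.

**Theorem 2.2.** *Fix the views, the inputs, $D$ and $\mu$. For $1\le p\le\infty$, let $\theta=|1-2/p|$.*

*(a) For every seminorm $\rho$, there is a $W$ for which $\tilde k_W$ is an $\ell$-reduction.*

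*(b) Let $\rho=\|\cdot\|_p$. If $p\ge2$, there is a diagonal $W$ for which $\tilde k_W$ is an $\ell^{\theta}$-reduction. If $p<2$, then for each $\epsilon>0$ there is a diagonal $W$ for which it is a $(1+\epsilon)\ell^\theta$-reduction.*

*(c) Let $\rho=\|\cdot\|_p$ with $p\ge2$, and let $d_{\rm eff}=\operatorname{tr}[\mu S(I+\mu S)^{-1}]$. There is a diagonal $W$, depending only on $p$ and $\mu S$, such that*

$$\|f\|_W^2\le\|f\|_\rho^2\le(1+d_{\rm eff})^{\theta}\,\|f\|_W^2\qquad\text{for all }f\in\tilde{\mathcal H}.$$

The proof is in Appendix A. When $p=2$ we take $W=I$, and the factors in (b) and (c) equal one. For two views this is the theorem of (Sindhwani & Rosenberg, 2008). The weights in (c) are a form of the regularized Lewis weights used in (Jambulapati et al., 2022).

The matrices in (a) and (b) solve finite-dimensional convex programs. Let $K_W$ be the Gram matrix of $\tilde k_W$ on the labeled inputs, restricted to its range, which does not depend on $W$. Define

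$$\mathcal W_\rho=\{W\succeq0:\ v^TWv\le\rho(v)^2\ \ \forall v\},\qquad \mathcal W_p=\{\operatorname{diag}(w):\ w\ge0,\ \|w\|_{1/\theta}\le1\}.$$

For (a), we minimize $\log\det K_W$ over $\mathcal W_\rho$. For (b) with $p>2$, we minimize it over $\mathcal W_p$. For $p<2$, we set $W=(T+\frac\epsilon N I)^{-1}$ and maximize it over $T\in\mathcal W_p$.

### 2.2. Representer Theorem

Let $\hat f$ minimize the standard supervised objective

$$J_k(g)=\|g\|_k^2+\sum_{i\in L}V(y_i,g(x_i)).$$

The Representer Theorem gives $\hat f=\sum_{i\in L}\alpha_ik(x_i,\cdot)$, a function defined on all of $\mathcal X$.

**Corollary 2.3.** *If $k$ is a $\kappa$-reduction, then $J(\hat f)\le\kappa\inf J$ for all labels and every loss $V\ge0$.*

*Proof.* Given $f$, take $g$ from (i). Then $J(\hat f)\le\kappa_2J_k(\hat f)\le\kappa_2J_k(g)\le\kappa_1\kappa_2J(f)$. □

For the kernels of Theorem 2.2, the proof in Appendix A also supplies predictors in the individual views that achieve this bound in Eqn. 1:

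$$\hat{\mathbf f}=\sum_{i\in L}\alpha_i\big(a_{x_i}-\mu D^*H_W\mathbf d_{x_i}\big).$$

Penalties that are not squared seminorms, such as $\sum_i|v_i|$ or a sum of Huber losses, can be handled with one scale parameter.

**Corollary 2.4.** *Let $\Phi:\mathbb R^N\to[0,\infty)$ be convex and even, with $\Phi(0)=0$ and $\Phi(tv)\le t^2\Phi(v)$ for $t\ge1$. Let $J_\Phi$ be the objective with $\Phi$ in place of $\mu\rho^2$. For each $c>0$ there is a kernel of the form of Eqn. 3, independent of the labels and the loss, such that $J_\Phi(\hat f)\le\ell\inf J_\Phi+c$ whenever $\inf J_\Phi<c$.*

*Proof.* Take $\mu=1$, and let $\rho$ be $\sqrt c$ times the gauge of $\{\Phi\le c\}$. The growth condition gives $\rho^2\le\Phi$ on that set, and $\Phi\le\max(c,\rho^2)$ everywhere. Hence $\inf J\le\inf J_\Phi$ and $J_\Phi(\hat f)\le J(\hat f)+c$. Apply Theorem 2.2(a) and Corollary 2.3. □

### 2.3. Optimality

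The next result applies to all kernels on $\mathcal X$, whether or not they have the form of Eqn. 3.

**Theorem 2.5.** *Let $\ell\ge1$, $1\le p\le\infty$ and $\rho=\|\cdot\|_p$.*

*(a) For each $\kappa<\ell^\theta$, there is a two-view problem for which no kernel is a $\kappa$-reduction.*

*(b) There is a two-view problem with squared loss such that, for every subspace $\mathcal S\subset\tilde{\mathcal H}$ of dimension at most $\ell$, some labels give*

$$\min_{g\in\mathcal S}J(g)>\tfrac19\,\ell^\theta\,\inf J.$$

The proof is in Appendix B. Taking $\mathcal S=\mathcal S_k\cap\tilde{\mathcal H}$ in (b), we see that no label-independent kernel improves our guarantee on the objective by more than a constant factor. This remains true if its regularization parameter is tuned on the labels. The case $p=\infty$ shows that Theorem 2.2(a) is also sharp.

## 3. Bounds on Complexity and Generalization

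Theorem 2.2 covers the worst labels. Rademacher complexity involves random labels, and here the dependence on $\ell$ disappears when $2<p<\infty$.

### 3.1. Rademacher Complexity Bounds

**Definition 3.1.** *For a function class $\mathcal A$ and independent uniform signs $\sigma_i$, let*

$$\mathcal C(\mathcal A)=\Big(E\sup_{f\in\mathcal A}\Big|\sum_{i\in L}\sigma_if(x_i)\Big|^2\Big)^{1/2},\qquad \hat R_\ell(\mathcal A)=\frac2\ell\,E\sup_{f\in\mathcal A}\Big|\sum_{i\in L}\sigma_if(x_i)\Big|.$$

The unit ball of an RKHS with labeled Gram matrix $K$ has $\mathcal C=\sqrt{\operatorname{tr}K}$. Let $\mathcal B$ be the unit ball of $\|\cdot\|_\rho$. We say that a kernel *covers* $\mathcal B$ if each $f\in\mathcal B$ agrees on the labeled inputs with a function in the kernel's unit ball. In that case $\mathcal C(\mathcal B)\le\sqrt{\operatorname{tr}K}$. Write $B_p=(E|\xi|^p)^{1/p}$ for a standard Gaussian $\xi$.

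**Theorem 3.2.** *Let $\rho=\|\cdot\|_p$ and $\epsilon>0$. There is a diagonal $W$ such that a positive multiple of $\tilde k_W$ covers $\mathcal B$ and satisfies $\sqrt{\operatorname{tr}K}\le\Gamma\,\mathcal C(\mathcal B)$, where*

$$\Gamma=\begin{cases}(1+\epsilon)\,\ell^{1/p-1/2}&1\le p<2,\\ B_p&2\le p<\infty,\\ \sqrt{2\ln(2N)+2}&p=\infty.\end{cases}$$

*For $p\ge2$ the kernel is $\tilde k_W$ itself, with $W$ minimizing $\operatorname{tr}K_W$ over $\mathcal W_p$.*

*Even for two-view problems and arbitrary covering kernels, the factor $\ell^{1/p-1/2}$ cannot be lowered, and $B_p$ cannot be replaced by a smaller constant. For $p=\infty$, no factor below $\sqrt{\log_2N}$ is possible when $N=2^\ell$.*

The proof is in Appendix C. The upper bound adapts a classical type 2 argument (Davis et al., 1981). Related reweightings, with logarithmic losses, are used for linear recovery in (Juditsky & Nemirovski, 2018).

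### 3.2. Generalization Bounds

In any normed space, the $L_2$ norm of a Rademacher sum is at most $\sqrt2$ times its $L_1$ norm (Latała & Oleszkiewicz, 1994). For $p\ge2$, Theorem 3.2 therefore gives

$$\frac1{\sqrt2\,\Gamma}\cdot\frac2\ell\min_{W\in\mathcal W_p}\sqrt{\operatorname{tr}K_W}\ \le\ \hat R_\ell(\mathcal B)\ \le\ \frac2\ell\min_{W\in\mathcal W_p}\sqrt{\operatorname{tr}K_W}. \tag{4}$$

At $p=2$ this is Theorem 3.3 of (Sindhwani & Rosenberg, 2008). The lower constant $2^{-1/4}$ printed there should be $2^{-1/2}$, as two coincident labeled inputs show.

When $D$ uses only unlabeled inputs, $\mathcal B$ is fixed once we condition on them. The right side of Eqn. 4 may then be substituted into any generalization bound for $\mathcal B$ stated in terms of $\hat R_\ell$. As an example, consider the hard-constraint version of the SVM-2K class (Farquhar et al., 2005), given by $\|f^v\|_{\mathcal H^v}\le r$ and $|f^1-f^2|\le\varepsilon$ on the unlabeled data. With $p=\infty$, $\gamma_v=r^{-2}$ and $\mu=\varepsilon^{-2}$, it lies between $\mathcal B$ and $\sqrt3\,\mathcal B$. Eqn. 4 thus determines its complexity on every sample within a factor $O(\sqrt{\log 2|U|})$.

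## 4. Manifold Regularization with the $p$-Laplacian

Consider a connected graph whose vertex set $\mathcal V$ is the point cloud. For an edge $e=ij$, let $(Df)_e=\omega_e(f(x_i)-f(x_j))$, with $\omega_e>0$. The quadratic penalty $\|Df\|_2^2$ can degenerate when labels are scarce (Nadler et al., 2009). One remedy is to use $\|Df\|_p$ with large $p$ (El Alaoui et al., 2016). Another is to keep the quadratic penalty and reweight the edges according to the locations of the labeled points (Shi et al., 2017; Calder & Slepčev, 2020).

Theorem 2.2 with $m=1$ relates the two. For every ambient kernel, some reweighting of the edges approximates the $p$-Laplacian objective within the factor of part (b), however many vertices there are. In graph transduction there is no ambient term, and we can also give a bound that does not involve $\ell$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every connected graph with $|\mathcal V|\ge2$, every nonempty $L$ and every $p\in[1,\infty]$, there are edge weights $w_e>0$ such that, for all labels, the interpolant $\hat f$ minimizing $\sum_ew_e(Df)_e^2$ satisfies*

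$$\|D\hat f\|_p\le C\log^2|\mathcal V|\cdot\min\{\|Df\|_p:\ f(x_i)=y_i\ \ \forall i\in L\}.$$

The proof, in Appendix D, rests on the localization theorem of (Schild et al., 2018). Its choice of weights follows (Goranci et al., 2024), who build oblivious routings by averaging many electrical flows. We use a fixed point in place of the average, and so obtain a single Laplacian. The argument proves existence and does not give an efficient algorithm.

## 5. Conclusion

The reduction of co-regularization to supervised learning in one RKHS extends to every seminorm penalty. For the $p$-norm, the optimal worst-case factor is $\ell^{|1-2/p|}$, regardless of the amount of unlabeled data. For Rademacher complexity with $2\le p<\infty$, the optimal factor is the Gaussian moment $B_p$. Both are achieved by reweighting the disagreement terms in the original co-regularization kernel.

## A. Proof of Theorem 2.2

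**The Quadratic Kernels.** Put $G=\sqrt\mu\,D$ and $Q_W=I+G^*WG$. Since $GG^*=\mu S$, multiplying out shows that $Q_W^{-1}=I-G^*H_WG$. Hence

$$\tilde k_W(x,z)=\langle a_x,Q_W^{-1}a_z\rangle .$$

In the inner product $\langle\cdot,Q_W\cdot\rangle$, the vector $Q_W^{-1}a_x$ represents the functional $\mathbf f\mapsto f(x)$. It is thus a feature map for $\tilde k_W$, whose RKHS is therefore $\tilde{\mathcal H}$ with

$$\|f\|_W^2=\min\Big\{\langle\mathbf f,Q_W\mathbf f\rangle:\ \sum_vf^v=f\Big\}. \tag{5}$$

Let $A\mathbf f=(f(x_i))_{i\in L}$, and identify the range of $A$ isometrically with $\mathbb R^n$, where $n\le\ell$. Parts (a) and (b) are trivial if $n=0$. We have $K_W=AQ_W^{-1}A^*$. The functions $g\in\mathcal S_{\tilde k_W}$ are exactly those of the form $g(x)=\langle z,a_x\rangle$ with $z\in Q_W^{-1}A^*\mathbb R^n$. For such a pair,

$$\|g\|_W^2=\langle z,Q_Wz\rangle=(Az)^TK_W^{-1}(Az),\qquad \|g\|_\rho^2\le\|z\|^2+\rho(Gz)^2. \tag{6}$$

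**The Extremal Weights.** We state the main step for an arbitrary Hilbert space, since we also apply it to a dual problem.

**Lemma A.1.** *Let $\mathcal E$ be a real Hilbert space, and let $A:\mathcal E\to\mathbb R^n$ and $G:\mathcal E\to\mathbb R^N$ be bounded linear maps, with $A$ onto. Define $Q_W=I+G^*WG$ and $K_W=AQ_W^{-1}A^*$. Let $W$ minimize $\det K_W$ over $\mathcal W$, and let $z\in Y:=Q_W^{-1}A^*\mathbb R^n$.*

*(1) If $\mathcal W=\mathcal W_\rho$, then $\|z\|^2+\rho(Gz)^2\le n\,\langle z,Q_Wz\rangle$.*

*(2) If $\mathcal W=\mathcal W_p$ with $2<p\le\infty$, and $d=\operatorname{tr}[GG^*(I+GG^*)^{-1}]$, then*

$$\|z\|^2+\|Gz\|_p^2\le\min(n,1+d)^\theta\,\langle z,Q_Wz\rangle .$$

*Proof.* Write $\rho=\|\cdot\|_p$ in case (2). In both cases $\mathcal W$ is compact and convex, and

$$\rho(v)^2=\max_{W'\in\mathcal W}v^TW'v. \tag{7}$$

In case (1), the maximum is attained at $W'=hh^T$, where $h$ is a Hahn–Banach functional with $|h^T\cdot|\le\rho$ and $h^Tv=\rho(v)$. In case (2), Eqn. 7 is Hölder duality for the exponents $1/\theta$ and $p/2$.

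Write $Q=Q_W$ and normalize $\langle z,Qz\rangle=1$. Extend $z_1=z$ to a basis $z_1,\dots,z_n$ of $Y$ that is orthonormal for $\langle\cdot,Q\cdot\rangle$, and put $v_j=Gz_j$. If $z_j=Q^{-1}A^*\alpha_j$, orthonormality gives $\sum_j\alpha_j\alpha_j^T=K_W^{-1}$. The derivative of $\log\det K_W$ in the direction $W'-W$ is therefore

$$-\operatorname{tr}\big[K_W^{-1}AQ^{-1}G^*(W'-W)GQ^{-1}A^*\big]=-\sum_jv_j^T(W'-W)v_j .$$

At the minimizer this is nonnegative for every $W'\in\mathcal W$, so

$$\max_{W'\in\mathcal W}\sum_jv_j^TW'v_j=\sum_jv_j^TWv_j=:\nu. \tag{8}$$

Let $b=v_1^TWv_1=1-\|z\|^2$. Each term of $\nu$ is at most 1, and hence

$$1-b+\nu\le n. \tag{9}$$

Eqns. 7 and 8 give $\rho(v_1)^2\le\nu$. Thus $\|z\|^2+\rho(Gz)^2\le1-b+\nu$, which proves (1).

For (2), we claim that

$$\|z\|^2+\|Gz\|_p^2\le(1-b+\nu)^\theta. \tag{10}$$

This has just been shown for $p=\infty$, and it is immediate if $\nu=0$. Otherwise, let $\tau_i=\sum_jv_{ji}^2$ and $W=\operatorname{diag}(w)$. Eqn. 8 says that $\|\tau\|_{p/2}=\sum_iw_i\tau_i=\nu$. The equality case of Hölder's inequality forces $w_i=(\tau_i/\nu)^{p/2-1}$. Since $v_{1i}^2\le\tau_i$,

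$$\|v_1\|_p^p\le\sum_i\tau_i^{p/2-1}v_{1i}^2=\nu^{p/2-1}\,b .$$

Hence $\|v_1\|_p^2\le\nu^\theta b^{1-\theta}$. Hölder's inequality for two terms now gives

$$\|z\|^2+\|v_1\|_p^2\le(1-b)^\theta(1-b)^{1-\theta}+\nu^\theta b^{1-\theta}\le(1-b+\nu)^\theta,$$

which is Eqn. 10.

It remains to check that $\nu\le d$. Bessel's inequality gives $\sum_jz_j\otimes z_j\preceq Q^{-1}$, and every member of $\mathcal W_p$ satisfies $W\preceq I$. Therefore

$$\nu\le\operatorname{tr}(WGQ^{-1}G^*)=\operatorname{tr}(I-Q_W^{-1})\le\operatorname{tr}(I-Q_I^{-1})=d .$$

Together with Eqns. 9 and 10, this proves (2). □

**Part (a), and Part (b) for $p\ge2$.** Take $W$ from Lemma A.1 with $\mathcal E=\mathcal F$, or take $W=I$ if $p=2$. Since $v^TWv\le\rho(v)^2$, Eqns. 2 and 5 give $\|f\|_W\le\|f\|_\rho$. Orthogonal projection onto $\mathcal S_{\tilde k_W}$ preserves the labeled values and does not increase $\|\cdot\|_W$. So (i) holds with $\kappa_1=1$. Condition (ii) follows from Eqn. 6 and the lemma, or from Eqn. 6 alone if $p=2$.

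**Part (b) for $p<2$.** Let $q\in(2,\infty]$ be the conjugate exponent. It has the same $\theta$, so $\mathcal W_q=\mathcal W_p$. Put $\eta=\epsilon/N$, and give $\mathcal E=\mathbb R^n\times\mathbb R^N$ the norm

$$\|(\alpha,\beta)\|^2=\|A^*\alpha-G^*\beta\|^2+\eta\|\beta\|_2^2 .$$

This is a Hilbert norm because $A^*$ is injective. Apply Lemma A.1(2) with exponent $q$, using the maps $(\alpha,\beta)\mapsto\alpha$ and $(\alpha,\beta)\mapsto\beta$ in place of $A$ and $G$. Call the resulting matrix $T=\operatorname{diag}(t)$, and set $W=(T+\eta I)^{-1}$.

The quadratic form in the lemma is now $\|A^*\alpha-G^*\beta\|^2+\beta^TW^{-1}\beta$. Completing the square gives

$$\min_\beta\ \|A^*\alpha-G^*\beta\|^2+\beta^TW^{-1}\beta=\alpha^TA\big(I-G^*(W^{-1}+GG^*)^{-1}G\big)A^*\alpha=\alpha^TK_W\alpha. \tag{11}$$

The subspace $Y$ of the lemma is the orthogonal complement of $\{\alpha=0\}$ for this form, so it contains the minimizing pair. Thus for each $\alpha$ there is a $\beta$ with

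$$\|A^*\alpha-G^*\beta\|^2+\|\beta\|_q^2\le n^\theta\,\alpha^TK_W\alpha .$$

For any $\mathbf f\in\mathcal F$, the Hölder and Cauchy–Schwarz inequalities then give

$$\alpha^TA\mathbf f=\langle A^*\alpha-G^*\beta,\mathbf f\rangle+\beta^TG\mathbf f\le\big(n^\theta\alpha^TK_W\alpha\big)^{1/2}\big(\|\mathbf f\|^2+\|G\mathbf f\|_p^2\big)^{1/2}.$$

Choosing $\alpha=K_W^{-1}A\mathbf f$, we obtain

$$(A\mathbf f)^TK_W^{-1}(A\mathbf f)\le n^\theta\big(\|\mathbf f\|^2+\|G\mathbf f\|_p^2\big).$$

By Eqn. 6, this is (i) with $\kappa_1=n^\theta$.

Finally, Hölder's inequality gives

$$\|v\|_p^2\le\|t+\eta\mathbf 1\|_{1/\theta}\sum_i\frac{v_i^2}{t_i+\eta}\le(1+\epsilon)\,v^TWv .$$

By Eqn. 6, (ii) holds with $\kappa_2=1+\epsilon$.

**Part (c).** We may assume $p>2$ and $G\ne0$. Apply Lemma A.1(2) with $\mathcal E=\mathcal F$, replacing $A$ by $G$ viewed as a map onto its range. The determinant being minimized is that of $GQ_W^{-1}G^*=\mu S-\mu^2SH_WS$ on this range, so $W$ depends only on $p$ and $\mu S$. Also $d=d_{\rm eff}$.

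Since $Q_W$ is the identity on $\ker G$, we have $Y=(\ker G)^\perp$. Write $\mathbf f=z+z_0$ with $z\in Y$ and $z_0\in\ker G$. Then

$$\langle\mathbf f,Q_W\mathbf f\rangle\le\|\mathbf f\|^2+\|G\mathbf f\|_p^2=\|z_0\|^2+\|z\|^2+\|Gz\|_p^2\le(1+d_{\rm eff})^\theta\langle\mathbf f,Q_W\mathbf f\rangle .$$

Minimizing over the decompositions of $f$ completes the proof. □

**Convexity of the Programs.** The quantity $y^TK_W^{-1}y=\min_{Az=y}\langle z,Q_Wz\rangle$ is concave in $W$. Since $\log\det$ is concave and increasing, $\log\det K_W$ is convex in $W$. In the same way, Eqn. 11 shows that $\log\det K_W$ is concave in $T$ when $W=(T+\eta I)^{-1}$.

## B. Proof of Theorem 2.5

**A Family of Two-View Problems.** Fix $\delta>0$, an injective $N\times n$ matrix $G_0$, and an invertible $n\times n$ matrix $C_0$. Let $\mathcal X$ consist of $N$ unlabeled points and $n$ further points, the first $\ell$ of which are labeled. Listing the values on these two groups, define

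$$\mathcal H^1=\{(G_0a,\ C_0a):a\in\mathbb R^n\},\qquad \mathcal H^2=\{(G_0b,\ -C_0b):b\in\mathbb R^n\},$$

with $\gamma_1\|f^1\|^2_{\mathcal H^1}=\mu\delta\|a\|_2^2$ and $\gamma_2\|f^2\|^2_{\mathcal H^2}=\mu\delta\|b\|_2^2$.

Put $c=a-b$. Then $D\mathbf f=G_0c$, and $f=f^1+f^2$ equals $C_0c$ on the second group. In particular, $c=c(f)$ is a linear function of $f$. Let $f_c$ be the function given by $(a,b)=(c,0)$. We have

$$\|f\|_\rho^2\ge\mu\|G_0\,c(f)\|_p^2,\qquad \|f_c\|_\rho^2\le\mu\big(\|G_0c\|_p^2+\delta\|c\|_2^2\big). \tag{12}$$

**Part (a).** Take $n=N=\ell$, $G_0=C_0=I$ and $\mu=1$, and suppose that $k$ is a $\kappa$-reduction. By (i), every $c\in\mathbb R^\ell$ has an interpolant in $\mathcal S_k$. It is unique because $\dim\mathcal S_k\le\ell$, and its RKHS norm $|c|$ is a Euclidean norm of $c$. Definition 2.1 and Eqn. 12 give

$$\kappa_2^{-1}\|c\|_p^2\le|c|^2\le\kappa_1\big(\|c\|_p^2+\delta\|c\|_2^2\big).$$

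For a random sign vector $\sigma$, we have $E|\sigma|^2=\sum_i|e_i|^2$. Bounding one side from below and the other from above, in both orders, yields

$$\ell^{2/p}\le\kappa\,\ell\,(1+\delta),\qquad \ell\le\kappa\,(\ell^{2/p}+\delta\ell).$$

If $\kappa<\ell^\theta$, one of these fails for small $\delta$.

**Part (b).** We adapt the trace argument of (Sobczyk, 1941). Let $\Omega$ be the Hartley matrix,

$$\Omega_{jk}=\ell^{-1/2}\big(\cos(2\pi jk/\ell)+\sin(2\pi jk/\ell)\big).$$

It is orthogonal, with entries bounded in absolute value by $\sqrt{2/\ell}$. Take $n=N=2\ell$, $G_0=I$ and $C_0(c',c'')=(c'+\Omega c'',\,c'')$. The labeled values of $f$ are then $f_L=c'+\Omega c''$.

Put $\lambda=\ell^{\theta/2}/3$ and $|y|=\inf\{\|f\|_\rho:f_L=y\}$. By Eqn. 12, we may choose $\delta$ and $\mu$ so small that

$$|c'+\Omega c''|\le1.01\sqrt\mu\,\|c\|_p\quad\forall c,\qquad\qquad \lambda|y|\le0.01\,\|y\|_2\quad\forall y. \tag{13}$$

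Suppose that, for every $y$, some $g\in\mathcal S$ has $J(g)\le\lambda^2\inf J$. Since $\inf J\le|y|^2$, both $\|g\|_\rho$ and $\|y-g_L\|_2$ are at most $\lambda|y|$. Eqn. 13 then gives $|y-g_L|\le0.01|y|$. Repeating this on the residuals and summing, we find $g\in\mathcal S$ with

$$g_L=y,\qquad \|g\|_\rho\le\lambda|y|/0.99 .$$

As $\dim\mathcal S\le\ell$, this $g$ is unique and depends linearly on $y$. Write $c(g)=(R_1y,R_2y)$, so that $R_1+\Omega R_2=I$. By Eqns. 12 and 13, with $\lambda'=1.03\lambda$,

$$\|(R_1y,R_2y)\|_p\le\lambda'\|c\|_p\qquad\text{whenever } y=c'+\Omega c''.$$

Setting $c''=0$, and then $c'=0$, shows that $R_2$ and $R_1\Omega$ have operator norm at most $\lambda'$ for the $p$-norm.

The columns of such a matrix have $p$-norm at most $\lambda'$, and its rows have $q$-norm at most $\lambda'$, where $q$ is conjugate to $p$. The absolute values of its entries therefore sum to at most

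$$\lambda'\ell^{1+\min(1/p,1/q)}=\lambda'\ell^{(3-\theta)/2}.$$

Consequently,

$$\ell=\operatorname{tr}\big((R_1\Omega)\Omega^T\big)+\operatorname{tr}(\Omega R_2)\le2\sqrt{2/\ell}\ \lambda'\ell^{(3-\theta)/2}=\frac{1.03\sqrt8}{3}\,\ell<\ell,$$

a contradiction. □

## C. Proof of Theorem 3.2

**Upper Bound for $p\le2$.** The case $p=2$ is immediate, since $W=I$ minimizes the trace and $\mathcal B$ is its unit ball. For $p<2$, take $W$ from Theorem 2.2(b). By (i), the kernel $\kappa_1\tilde k_W$ covers $\mathcal B$. By (ii), the unit ball of $\mathcal S_{\tilde k_W}$ lies in $\sqrt{\kappa_2}\,\mathcal B$, and this ball has complexity $\sqrt{\operatorname{tr}K_W}$. Hence $\sqrt{\operatorname{tr}(\kappa_1K_W)}\le\sqrt{\kappa_1\kappa_2}\;\mathcal C(\mathcal B)$.

**Upper Bound for $p>2$.** Let $W$ minimize $\operatorname{tr}K_W$ over $\mathcal W_p$. Its kernel covers $\mathcal B$ because $\|f\|_W\le\|f\|_\rho$. For $j\in L$, put $z_j=Q_W^{-1}a_{x_j}$ and $v_j=Gz_j$, and let $\tau_i=\sum_jv_{ji}^2$.

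The derivative of the trace in the direction $W'-W$ is $-\sum_jv_j^T(W'-W)v_j$. As in Eqn. 8, it follows that $\|\tau\|_{p/2}=\sum_jv_j^TWv_j$. Therefore

$$\operatorname{tr}K_W=\sum_j\langle z_j,Q_Wz_j\rangle=\sum_j\|z_j\|^2+\|\tau\|_{p/2}.$$

Let $Z=\sum_j\sigma_jz_j$ and $f_Z(x)=\langle Z,a_x\rangle$. We claim that

$$E\|GZ\|_p^2\le\Gamma^2\|\tau\|_{p/2}.$$

For $p<\infty$, the sharp Khintchine inequality (Haagerup, 1981) states that $E|\sum_j\sigma_jc_j|^p\le B_p^p\|c\|_2^p$. Applying it to each coordinate of $GZ$ and using Jensen's inequality proves the claim. For $p=\infty$, Hoeffding's inequality gives $P(\|GZ\|_\infty^2>t\|\tau\|_\infty)\le\min(1,2Ne^{-t/2})$, and we integrate over $t$.

Since $\Gamma\ge1$, we obtain $E\|f_Z\|_\rho^2\le\Gamma^2\operatorname{tr}K_W$. The Cauchy–Schwarz inequality now gives

$$\operatorname{tr}K_W=E\sum_j\sigma_jf_Z(x_j)\le\big(E\|f_Z\|_\rho^2\big)^{1/2}\,\mathcal C(\mathcal B)\le\Gamma\sqrt{\operatorname{tr}K_W}\ \mathcal C(\mathcal B).$$

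**Lower Bounds.** We use the problems of Appendix B with $n=\ell$, $C_0=I$ and $\mu=1$. In both cases below, $\|G_0e_j\|_p=1$. Thus $\mathcal B$ contains $(1+\delta)^{-1/2}f_{e_j}$, and every covering kernel has $K_{jj}\ge1/(1+\delta)$. It follows that $\operatorname{tr}K\ge\ell/(1+\delta)$.

For $p<2$, take $G_0=I$. Eqn. 12 and Hölder's inequality give $\mathcal C(\mathcal B)\le\ell^{1-1/p}$. The ratio $\sqrt{\operatorname{tr}K}/\mathcal C(\mathcal B)$ is therefore at least $\ell^{1/p-1/2}/\sqrt{1+\delta}$.

For $p\ge2$, let the $N=2^\ell$ rows of $G_0$ be all the sign vectors, multiplied by $N^{-1/p}$. The norm $\|G_0c\|_p$ is invariant under sign changes and permutations of the coordinates of $c$. Replacing the coordinates by their absolute values and averaging over permutations gives

$$\|G_0c\|_p\ge\ell^{-1}\|c\|_1\,\|G_0\mathbf 1\|_p .$$

Hence $\mathcal C(\mathcal B)\le\ell/\|G_0\mathbf 1\|_p$, and the ratio is at least

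$$(1+\delta)^{-1/2}\,\Big\|\ell^{-1/2}\sum_{j=1}^\ell\sigma_j\Big\|_{L_p}.$$

For $p<\infty$, the norm in this display tends to $B_p$ as $\ell\to\infty$, by the central limit theorem and Khintchine's inequality. For $p=\infty$, it equals $\sqrt\ell=\sqrt{\log_2N}$. Letting $\delta\to0$ completes the proof. □

## D. Proof of Theorem 4.1

**Localization.** We use the following theorem of (Schild et al., 2018).

*Consider a connected graph on $n\ge2$ vertices with conductances $c_e>0$. Let $\Pi$ be the orthogonal projection onto the space of edge vectors $(\sqrt{c_e}\,(f(i)-f(j)))_{e=ij}$. Then the matrix $|\Pi|$ of absolute values of its entries has spectral norm at most $C'\log^2n$, for an absolute constant $C'$.*

The bound also holds with loops and parallel edges. A loop contributes a zero row and column. Splitting edges into parallel ones with the same total conductance replaces $|\Pi|$ by $O|\Pi|O^T$, where $O$ has orthonormal columns. Put $\Lambda=C'\log^2|\mathcal V|$.

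**Interpolation as a Projection.** For $w>0$, let $P$ be the projection onto $\{Df:f_L=0\}$ that is orthogonal for the inner product $\sum_ew_ev_ev'_e$. For every $f$ interpolating the labels, we have $D\hat f=(I-P)Df$. It therefore suffices to find $w$ with $\|P\|_{p\to p}\le2\Lambda$.

The matrix $\operatorname{diag}(w)^{1/2}P\operatorname{diag}(w)^{-1/2}$ is the projection $\Pi$ for the graph with the labeled vertices merged and conductances $w_e\omega_e^2$. It is zero if all vertices are labeled. Its symmetry gives $w_e|P_{ee'}|=w_{e'}|P_{e'e}|$.

**A Fixed Point.** For a probability vector $\pi$ on the $N$ edges, define

$$r_e=\pi_e+1/N,\qquad w_e=r_e^{1-2/p},\qquad b_e=r_e^{1/p},\qquad h_e(\pi)=\frac{(|P|b)_e}{b_e},$$

where $P$ is the projection for these weights. The map $h$ is continuous and nonnegative. Since $w_eb_e^2=r_e$, localization gives

$$\sum_e\pi_eh_e\le\sum_er_eh_e=\sqrt r^{\,T}|\Pi|\sqrt r\le\Lambda\sum_er_e=2\Lambda .$$

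By Brouwer's theorem, some $\pi$ equals the Euclidean projection of $\pi+h(\pi)$ onto the probability simplex. This $\pi$ satisfies $(\pi'-\pi)^Th(\pi)\le0$ for every probability vector $\pi'$. Hence $h_e(\pi)\le2\Lambda$ for all $e$. In other words, $|P|b\le2\Lambda b$ coordinatewise.

**The Schur Test.** If $p=\infty$, then $b=\mathbf 1$, and we have bounded the row sums of $|P|$ as required. If $p<\infty$, then $b_e^{p-1}=w_eb_e$, so

$$\sum_eb_e^{p-1}|P_{ee'}|=w_{e'}(|P|b)_{e'}\le2\Lambda\,b_{e'}^{p-1}.$$

For any vector $v$, Jensen's inequality gives

$$|(Pv)_e|^p\le(|P|b)_e^{p-1}\sum_{e'}|P_{ee'}|\,b_{e'}^{1-p}|v_{e'}|^p\le(2\Lambda)^{p-1}\,b_e^{p-1}\sum_{e'}|P_{ee'}|\,b_{e'}^{1-p}|v_{e'}|^p .$$

Summing over $e$, we obtain $\|Pv\|_p\le2\Lambda\|v\|_p$. Thus $\|D\hat f\|_p\le(1+2\Lambda)\|Df\|_p$ for every interpolant $f$. □
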